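# A SHORT PROOF OF THE SPECTRAL TRANSITION IN DENSE DEGREE-CORRECTED BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a self-contained proof of the three theorems of Tiomoko Ali and Couillet on the normalized modularity matrix of a dense degree-corrected stochastic block model: (i) its approximation by a spiked matrix, (ii) the location of its isolated eigenvalues, and (iii) the alignment of their eigenspaces with the classes. The delicate point is that the noise alone creates no eigenvalue outside or between the bulks. We prove this by showing that the expected spectral mass of such a region contracts each time a node is deleted. The argument needs no local law, path counting or Gaussian comparison. The isolated eigenvectors are then written down explicitly, which gives (ii) and (iii) together.

*Index Terms*— community detection, modularity matrix, spiked models, random matrices.

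## 1. INTRODUCTION

Spectral clustering looks for the communities of a network in a few eigenvectors of a matrix built from the graph. For networks with heterogeneous degrees, the reference model is the degree-corrected stochastic block model (DC-SBM) [1]. Tiomoko Ali and Couillet [2] considered its dense regime, with class affinities differing by $\mathcal O(n^{-1/2})$. They determined when a normalized modularity matrix $\mathbf L$ has isolated eigenvalues, and how much class information the associated eigenvectors carry.

The article [2] contains no proofs. Its extended version [3] expands the degree normalization in a Taylor series and then follows the usual analysis of spiked models, as in [4]. That analysis needs two facts about the noise: the limits of bilinear forms of its resolvent, and the absence of eigenvalues away from the limiting support. The second is the harder one, particularly because the theorems of [2] also cover gaps between bulks. For general variance profiles, such results are derived in [5, 6] from local laws, which control the resolvent at distances from the real axis close to $1/n$. A much shorter treatment of outliers was recently given in [7]. It imports a sharp moment bound, and it requires the variances to have the same sum in every row, which fails here when the degrees are heterogeneous.

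We prove both facts from the block inversion formula, never coming closer to the real axis than $(\log n)^{-2}$. The main step is Lemma 3. By Bessel's inequality, the expected spectral mass that a node puts on an interval outside the support is at most $\theta<1$ times the same quantity for a graph with one node fewer and a slightly longer interval, up to a negligible error. Iteration makes this mass summably small. Two further simplifications complete the proof. An exact identity replaces the Taylor expansion, and an explicit basis of approximate eigenvectors replaces the counting of zeros of a determinant and the computation of residues.

Several ingredients are borrowed. The leave-one-out and martingale estimates of Lemma 2 are classical [8, 9]. Hyperbolic contraction is used for fixed-point equations of this type in [10, 11], and the stability property behind (7) is central to [11]. Eigenvector coordinates are expressed through a minor in [12], and approximate eigenvectors are used for spiked models in [13]. We are not aware of an earlier use of the recursion in Lemma 3.

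*Notations:* We keep those of [2]. In particular, $\mathcal D(\mathbf v)$ is the diagonal matrix with diagonal $\mathbf v$, and the columns of $\mathbf J\in\{0,1\}^{n\times K}$ are the class indicators. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The Stieltjes transform of $\nu$ is $\int(y-z)^{-1}\nu(dy)$. The constant $C$ does not depend on $n$ and may change from line to line.

## 2. MAIN RESULTS

### 2.1. Heterogeneous model

The $n$ nodes are split into classes $\mathcal C_1,\dots,\mathcal C_K$ of sizes $n_1,\dots,n_K$. Given weights $\mathbf q=[q_1,\dots,q_n]^{\mathsf T}$, distinct nodes $i\in\mathcal C_a$ and $j\in\mathcal C_b$ are joined independently with probability $q_iq_j(1+M_{ab}/\sqrt n)$. Let $\mathbf A$ be the adjacency matrix, $\hat{\mathbf q}=\frac1n\mathbf A\mathbf 1_n$, $\hat{\mathbf D}=\mathcal D(\hat{\mathbf q})$ and

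$$\mathbf L=\frac1{\sqrt n}\hat{\mathbf D}^{-1}\left[\mathbf A-\frac{\hat{\mathbf q}\hat{\mathbf q}^{\mathsf T}}{\frac1n\hat{\mathbf q}^{\mathsf T}\mathbf 1_n}\right]\hat{\mathbf D}^{-1}.$$

**Assumption 1.**

1. *$\mathbf M=\{M_{ab}\}$ is a fixed symmetric $K\times K$ matrix.*
2. *The $q_i$ are i.i.d. Their law $\mu$ has compact support $\Theta\subset(0,1)$ and mean $m_\mu$.*
3. *$n_a/n\to c_a>0$ for each $a$.*

Set $\mathbf c=\{c_a\}_{a=1}^K$, $\mathbf D=\mathcal D(\mathbf q)$ and

$$\mathbf W=\frac1{\sqrt n}\mathbf D^{-1}\big(\mathbf A-\mathbb E[\mathbf A\mid\mathbf q]\big)\mathbf D^{-1},\qquad \mathbf T=\mathbf I_n-\frac{\mathbf 1_n\mathbf q^{\mathsf T}}{\mathbf q^{\mathsf T}\mathbf 1_n},\qquad \mathbf U=\mathbf J-\mathbf 1_n\mathbf c^{\mathsf T}.$$

**Theorem 1** (Spiked Approximation)**.** *Under Assumption 1, almost surely,*

$$\Big\|m_\mu^2\mathbf L-\mathbf T\mathbf W\mathbf T^{\mathsf T}-\tfrac1n\mathbf U\mathbf M\mathbf U^{\mathsf T}\Big\|\to0.$$

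The variances of $\mathbf W$ are described by an operator with a positive symmetric kernel,

$$(\mathcal Vf)(t)=\int\Big(\frac1{ts}-1\Big)f(s)\,\mu(ds),\qquad t\in\Theta.$$

**Lemma 1** (Limiting equation)**.** *For $z\in\mathbb C^+$, there is a unique continuous map $g:t\mapsto g_t(z)$ from $\Theta$ to $\mathbb C^+$ such that*

$$g\,(z+\mathcal Vg)=-1.\tag{1}$$

*Each $g_t$ is the Stieltjes transform of a probability measure $\nu_t$. Every $\nu_t$ is carried by the support $\mathcal S$ of $\int\nu_t\,\mu(dt)$.*

Put $e_k(z)=\int t^{k-2}g_t(z)\,\mu(dt)$ for $1\le k\le4$. Then (1) reads $g_t=t/(-zt-e_1+e_2t)$, so $e_1$, $e_2$ and $\mathcal S$ are the objects defined in [2, Lemma 1]. Let

$$\boldsymbol\Gamma=\mathcal D(\mathbf c)-\mathbf c\mathbf c^{\mathsf T},\qquad \mathbf G_z=\mathbf I_K+e_2(z)\boldsymbol\Gamma\mathbf M,\qquad \kappa_z=\dim\ker\mathbf G_z.$$

**Theorem 2** (Isolated Eigenvalues)**.** *Under Assumption 1, let $\rho\in\mathbb R\setminus\mathcal S$ and let $\epsilon>0$ be small enough. Almost surely, for all large $n$, the matrix $m_\mu^2\mathbf L$ has exactly $\kappa_\rho$ eigenvalues in $[\rho-\epsilon,\rho+\epsilon]$, and they converge to $\rho$.*

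**Theorem 3** (Eigenspace Projections)**.** *Suppose moreover that $\kappa_\rho\ge1$. Let $\boldsymbol\Pi_\rho$ be the spectral projector for these eigenvalues and $\ell=-1/e_2(\rho)$. Almost surely,*

$$\frac1n\mathbf J^{\mathsf T}\boldsymbol\Pi_\rho\mathbf J\to\frac{1}{\ell^2e_2'(\rho)}\boldsymbol\Upsilon_\rho\boldsymbol\Gamma,\qquad \boldsymbol\Upsilon_\rho=\mathbf V_r(\mathbf V_l^{\mathsf T}\mathbf V_r)^{-1}\mathbf V_l^{\mathsf T},$$

*where the columns of $\mathbf V_r$ and $\mathbf V_l$ are any bases of the right and left eigenspaces of $\boldsymbol\Gamma\mathbf M$ for $\ell$.*

**Remark 1** (Comparison with [2])**.** These are Theorems 1–3 of [2], with two points made explicit. The factor $1/n$ in Theorem 1 is missing there, and is needed because $\|\mathbf U\|$ is of order $\sqrt n$. The matrix $\boldsymbol\Upsilon_\rho$ is written there as a sum of rank-one terms, which presupposes biorthogonal bases. Our Theorem 2 also gives the exact count, including when $\kappa_\rho=0$, so no other eigenvalue isolates.

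### 2.2. Homogeneous model

For $\mu=\delta_{q_0}$, put $\tau=(q_0^{-2}-1)^{1/2}$. Equation (1) becomes $e_2(z+\tau^2e_2)=-1$, and $\mathcal S=[-2\tau,2\tau]$. An eigenvalue $\ell$ of $\boldsymbol\Gamma\mathbf M$ produces an isolated eigenvalue exactly when $|\ell|>\tau$. In that case $\rho=\ell+\tau^2/\ell$ and $1/(\ell^2e_2'(\rho))=1-\tau^2/\ell^2$, in agreement with [2, Section 2.2].

## 3. PROOFS

### 3.1. Preliminaries

Besides textbook analysis, we use three classical inequalities.

- *Hoeffding* [14]. If the $Z_k$ are independent and centered with $|Z_k|\le b_k$, then $\mathbb P(|\sum Z_k|>s)\le2\exp(-s^2/(2\sum b_k^2))$.
- *Dvoretzky–Kiefer–Wolfowitz* [15]. The empirical distribution function $F_m$ of $m$ i.i.d. samples from $F$ satisfies $\mathbb P(\sup|F_m-F|>s)\le2e^{-2ms^2}$.
- *Burkholder* [16], combined with Minkowski's inequality. Martingale differences satisfy $\|\sum Z_k\|_p^2\le C_p\sum\|Z_k\|_p^2$ for $p\ge2$.

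By the second inequality, almost surely for large $n$, the empirical distribution function of the weights in each class is within $n^{-1/3}$ of that of $\mu$. **We condition on such weights throughout.** Let $f$ be a function on $\Theta$, and let $\|f\|_{\rm Lip}$ be the sum of its supremum norm and its Lipschitz constant. Extending $f$ linearly across the gaps of $\Theta$ and integrating by parts gives

$$\frac1{n_a}\sum_{i\in\mathcal C_a}f(q_i)=\int f\,d\mu+\mathcal O(n^{-1/3}\|f\|_{\rm Lip}).\tag{2}$$

The matrix $\mathbf W$ has zero diagonal. Its entries above the diagonal are independent, centered and bounded by $C/\sqrt n$, with variances $\sigma_{ij}^2=\frac1n\big(\frac1{q_iq_j}-1\big)+\mathcal O(n^{-3/2})$. Call a set $N$ of nodes *large* if $|N|\ge n-\sqrt n$. By (2), uniformly over large $N$ and over $i$,

$$\sum_{j\in N}\sigma_{ij}^2f(q_j)=(\mathcal Vf)(q_i)+\mathcal O(n^{-1/3}\|f\|_{\rm Lip}).\tag{3}$$

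Hoeffding's inequality gives $\max_i|\hat q_i-m_\mu q_i|\to0$ almost surely. It also gives $\mathbb P(|\mathbf u^{\mathsf T}\mathbf W\mathbf u|>s)\le2e^{-ns^2/C}$ for each unit vector $\mathbf u$. A union bound over a $\frac14$-net of the sphere with at most $9^n$ points then shows that $\|\mathbf W\|=\mathcal O(1)$ almost surely.

We write $\bar{\mathbf J},\bar{\mathbf q},\bar{\mathbf 1}$ for $\mathbf J,\mathbf q,\mathbf 1_n$ divided by $\sqrt n$. Note that $\|\mathbf T\|\le C$, $\mathbf T\mathbf 1_n=0$ and $\mathbf q^{\mathsf T}\mathbf T=0$.

### 3.2. Proof of Theorem 1

Let $\mathbf H=\mathbf W+\bar{\mathbf J}\mathbf M\bar{\mathbf J}^{\mathsf T}$. By the definition of the model,

$$\mathbf B:=\mathbf D^{-1}\mathbf A\mathbf D^{-1}=\mathbf 1_n\mathbf 1_n^{\mathsf T}+\sqrt n\,\mathbf H_0,$$

where $\mathbf H_0-\mathbf H$ is diagonal with norm $\mathcal O(n^{-1/2})$. The matrix

$$\mathbf D^{-1}\hat{\mathbf D}\,\mathbf L\,\hat{\mathbf D}\mathbf D^{-1}=\frac1{\sqrt n}\left[\mathbf B-\frac{\mathbf B\mathbf q\mathbf q^{\mathsf T}\mathbf B}{\mathbf q^{\mathsf T}\mathbf B\mathbf q}\right]$$

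annihilates $\mathbf q$. It is therefore unchanged when multiplied by $\mathbf T$ on the left and $\mathbf T^{\mathsf T}$ on the right. Since $\mathbf T\mathbf B=\sqrt n\,\mathbf T\mathbf H_0$, it equals

$$\mathbf T\mathbf H_0\mathbf T^{\mathsf T}-\frac{\sqrt n}{\mathbf 1_n^{\mathsf T}\mathbf A\mathbf 1_n}(\mathbf T\mathbf H_0\mathbf q)(\mathbf T\mathbf H_0\mathbf q)^{\mathsf T}.$$

The denominator is of order $n^2$, so the last term has norm $\mathcal O(n^{-1/2})$. As $\|\mathbf D^{-1}\hat{\mathbf D}-m_\mu\mathbf I_n\|\to0$, we obtain, almost surely,

$$\|m_\mu^2\mathbf L-\mathbf T\mathbf H\mathbf T^{\mathsf T}\|\to0.\tag{4}$$

Finally, $\|\mathbf T\bar{\mathbf J}-\mathbf U/\sqrt n\|=\|\mathbf c-\mathbf J^{\mathsf T}\mathbf q/(\mathbf q^{\mathsf T}\mathbf 1_n)\|\to0$ by (2). ∎

### 3.3. Proof of Lemma 1

For $a,b\in\mathbb C^+$, let $d(a,b)=|a-b|/\sqrt{\Im a\,\Im b}$. Let $\pi$ be a positive measure of mass at most $C$, let $f,h$ be $\mathbb C^+$-valued functions bounded by $1/\eta$, and let $\Im\zeta,\Im\tilde\zeta\ge\eta/2$. Then

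$$d\left(\frac{-1}{\zeta+\int f\,d\pi},\frac{-1}{\tilde\zeta+\int h\,d\pi}\right)\le\gamma\sup d(f,h)+\frac{2|\zeta-\tilde\zeta|}{\eta},\qquad\gamma=\frac{2C}{2C+\eta^2}.\tag{5}$$

Indeed, $d$ is invariant under $a\mapsto-1/a$. By Cauchy–Schwarz, $|\int(f-h)\,d\pi|\le\sup d(f,h)\,(\int\Im f\,d\pi\int\Im h\,d\pi)^{1/2}$. Moreover $\int\Im f\,d\pi\le\gamma\,\Im(\zeta+\int f\,d\pi)$, and likewise for $h$.

Take $\eta=\Im z$, $f_0=-1/z$ and $f_{k+1}=-1/(z+\mathcal Vf_k)$. These functions are $\mathbb C^+$-valued, bounded by $1/\eta$, continuous in $t$ and analytic in $z$. By (5), $|f_{k+1}-f_k|\le\eta^{-1}\gamma^k\sup d(f_1,f_0)$. They thus converge to a solution $g$ of (1), uniformly in $t$ and locally uniformly in $z$. Uniqueness also follows from (5).

Each $g_t$ is an analytic self-map of $\mathbb C^+$, and (1) gives $\mathrm iy\,g_t(\mathrm iy)\to-1$ as $y\to\infty$. By Nevanlinna's representation, it is the Stieltjes transform of a probability measure $\nu_t$. Continuity of $g$ in $t$ makes $t\mapsto\nu_t$ weakly continuous. Hence $\{t:\nu_t(\mathbb R\setminus\mathcal S)>0\}$ is open in $\Theta$ and $\mu$-null, so it is empty. ∎

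We record some consequences. Equation (1) extends to all $z\notin\mathcal S$ and implies

$$g_t-g_s=g_tg_s\,e_1\,(t^{-1}-s^{-1}).\tag{6}$$

Thus $\|g(z)\|_{\rm Lip}\le C(\Im z)^{-3}$ for $0<\Im z\le1$. At a fixed real $x\notin\mathcal S$, both $g$ and its $z$-derivative $g'>0$ are bounded on $\Theta$, and (1) bounds $|g|$ away from zero. Differentiating (1) gives

$$g^2\,\mathcal Vg'=g'-g^2.\tag{7}$$

In particular $g'\ge g^2$ is bounded away from zero. By (6) and (7), both $g$ and $g'$ are Lipschitz in $t$.

### 3.4. The resolvent away from the real axis

Let $\mathbf W^N$ be the principal submatrix of $\mathbf W$ indexed by $N$. Put $\mathbf Q^N(z)=(\mathbf W^N-z\mathbf I)^{-1}$ and $\eta_n=(\log n)^{-2}$, and abbreviate $g_{q_i}$ to $g_i$.

**Lemma 2.** *(i) Fix $R>0$. For each large $N$, with probability at least $1-Cn^{-3}$,*

$$|Q^N_{ii}(z)-g_i(z)|\le n^{-1/4}\quad\text{for all }i\in N,\ |\Re z|\le R,\ \eta_n\le\Im z\le1.$$

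*(ii) Fix $z$ with $0<\Im z\le1$. For deterministic $\mathbf u,\mathbf v$ with entries bounded by $n^{-1/2}$, almost surely,*

$$\mathbf u^{\mathsf T}(\mathbf W-z\mathbf I)^{-1}\mathbf v-\sum_iu_iv_ig_i(z)\to0.$$

*Proof.* Let $\eta=\Im z$. Fix $i\in N$ and list it first. Write $\mathbf Q=\mathbf Q^N$, $\mathbf Q_-=\mathbf Q^{N\setminus i}$ and $\mathbf w=\{W_{ji}\}_{j\in N\setminus i}$. The vector $\mathbf w$ is independent of $\mathbf Q_-$. Block inversion gives

$$\mathbf Q=\begin{bmatrix}0&0\\0&\mathbf Q_-\end{bmatrix}+Q_{ii}\begin{bmatrix}1\\-\mathbf Q_-\mathbf w\end{bmatrix}\begin{bmatrix}1\\-\mathbf Q_-\mathbf w\end{bmatrix}^{\mathsf T},\qquad-\frac1{Q_{ii}}=z+\mathbf w^{\mathsf T}\mathbf Q_-\mathbf w.\tag{8}$$

Taking imaginary parts in the second identity,

$$\Im(-1/Q_{ii})=\eta\,(1+\|\mathbf Q_-\mathbf w\|^2).\tag{9}$$

For a fixed vector $\mathbf b$ and a fixed complex symmetric matrix $\mathbf F$, Burkholder's inequality gives

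$$\|\mathbf w^{\mathsf T}\mathbf b\|_p\le\frac{C_p\|\mathbf b\|}{\sqrt n},\qquad\Big\|\mathbf w^{\mathsf T}\mathbf F\mathbf w-\sum_j\sigma_{ij}^2F_{jj}\Big\|_p\le\frac{C_p\|\mathbf F\|}{\sqrt n}.\tag{10}$$

For the second bound, the martingale differences are $F_{jj}(w_j^2-\sigma_{ij}^2)+2w_j\sum_{k<j}F_{jk}w_k$. By the first bound, they have $L^p$ norm $\mathcal O(\|\mathbf F\|/n)$.

(i) By (8) and (9), $\sum_{j\ne i}|Q_{jj}-[\mathbf Q_-]_{jj}|=|Q_{ii}|\,\|\mathbf Q_-\mathbf w\|^2\le1/\eta$. With (10), this yields

$$-\frac1{Q_{ii}}=z+\varepsilon_i+\sum_{j\in N}\sigma_{ij}^2Q_{jj},\qquad\|\varepsilon_i\|_p\le\frac{C_p}{\eta\sqrt n}.$$

Apply Markov's inequality with $p$ large. With probability at least $1-Cn^{-3}$, we have $|\varepsilon_i|\le n^{-1/3}$ for all $i$ and all $z$ in a grid of mesh $1/n$ in the stated region.

By (1) and (3), the $g_i$ satisfy the same equations with errors $\mathcal O(n^{-1/3}\eta^{-3})$. So (5) applies, and $\Lambda=\max_id(Q_{ii},g_i)$ satisfies $\Lambda\le\gamma\Lambda+Cn^{-1/3}\eta^{-4}$. Hence, on the grid,

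$$|Q_{ii}-g_i|\le\Lambda/\eta\le Cn^{-1/3}\eta^{-7}=o(n^{-1/4}).$$

Both $Q_{ii}$ and $g_i$ are $\eta_n^{-2}$-Lipschitz in $z$, and (i) follows.

(ii) Take $N=\{1,\dots,n\}$. Let $\mathbf v_-$ be $\mathbf v$ without its $i$-th entry, and put $\xi_i(\mathbf v)=v_i-\mathbf w^{\mathsf T}\mathbf Q_-\mathbf v_-$. This variable has mean $v_i$ and, by (10), $L^p$ norm $\mathcal O(n^{-1/2})$. By (8),

$$[\mathbf Q\mathbf v]_i=Q_{ii}\,\xi_i(\mathbf v),\qquad\mathbf u^{\mathsf T}\mathbf Q\mathbf v=\mathbf u_-^{\mathsf T}\mathbf Q_-\mathbf v_-+Q_{ii}\,\xi_i(\mathbf u)\,\xi_i(\mathbf v).$$

The first identity, (i) and Cauchy–Schwarz give $\mathbb E[\mathbf Q\mathbf v]_i=g_iv_i+\mathcal O(n^{-3/4})$. Therefore $\mathbb E\,\mathbf u^{\mathsf T}\mathbf Q\mathbf v=\sum_iu_iv_ig_i+\mathcal O(n^{-1/4})$.

Let $\mathbb E_i$ denote expectation given the top left $i\times i$ block of $\mathbf W$. Since $\mathbf Q_-$ does not involve row $i$, the second identity shows that $\|(\mathbb E_i-\mathbb E_{i-1})\,\mathbf u^{\mathsf T}\mathbf Q\mathbf v\|_4=\mathcal O(1/n)$. By Burkholder's inequality, the fourth central moment of $\mathbf u^{\mathsf T}\mathbf Q\mathbf v$ is $\mathcal O(n^{-2})$. The Borel–Cantelli lemma concludes. ∎

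### 3.5. The noise has no isolated eigenvalue

**Lemma 3.** *Every $x\in\mathbb R\setminus\mathcal S$ has a neighborhood which, almost surely for all large $n$, contains no eigenvalue of $\mathbf W$.*

*Proof.* Here $g_i$ and $g_i'$ are evaluated at $x$, and $\eta=\eta_n$. By (3) and (7), there is $\theta\in(0,1)$ such that, for large $n$ and all $i$,

$$g_i^2\sum_j\sigma_{ij}^2\,g_j'\le\theta^2g_i'.\tag{11}$$

Fix a small $r>0$. The constants $C$ below do not depend on $r$. For $0\le k\le k_*=\lfloor r/(2\eta)\rfloor$, let

$$I_k=\big[x-\tfrac r2-k\eta,\ x+\tfrac r2+k\eta\big]\subset[x-r,x+r],$$

and let $\mathbf P_k^N$ be the spectral projector of $\mathbf W^N$ on $I_k$. Take $k<k_*$, $|N|=n-k$ and $i\in N$, and keep the notation of (8). We claim that, on the event of Lemma 2(i) with $R=|x|+1$,

$$\theta\,[\mathbf P_k^N]_{ii}\le g_i^2\,\mathbf w^{\mathsf T}\mathbf P_{k+1}^{N\setminus i}\,\mathbf w.\tag{12}$$

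*Step 1: the eigenvector equation.* Let $(y_l,\boldsymbol\phi_l)$ be orthonormal eigenpairs of $\mathbf W^{N\setminus i}$. An eigenvector $(a,\mathbf b)$ of $\mathbf W^N$ with eigenvalue $\lambda\in I_k$ satisfies

$$\mathbf w^{\mathsf T}\mathbf b=\lambda a,\qquad(y_l-\lambda)\,\boldsymbol\phi_l^{\mathsf T}\mathbf b=-a\,\boldsymbol\phi_l^{\mathsf T}\mathbf w.$$

Eliminating the coordinates $\boldsymbol\phi_l^{\mathsf T}\mathbf b$ for which $y_l\notin I_{k+1}$ leaves

$$\mathbf w^{\mathsf T}\mathbf P_{k+1}^{N\setminus i}\,\mathbf b=a\,h(\lambda),\qquad h(\lambda)=\lambda+\sum_{y_l\notin I_{k+1}}\frac{(\boldsymbol\phi_l^{\mathsf T}\mathbf w)^2}{y_l-\lambda}.\tag{13}$$

*Step 2: $h(\lambda)$ is close to $-1/g_i$.* Let $z=\lambda+\mathrm i\eta$. All the $\nu_t$ are carried by $\mathcal S$, so $|g_t(z)-g_t(x)|\le Cr$ and $\Im g_t(z)\le C\eta$. Since $n^{-1/4}\le\eta\le r$, Lemma 2(i) gives $|Q_{ii}(z)-g_i|\le Cr$ and $\Im Q_{ii}(z)\le C\eta$. For small $r$, $|Q_{ii}(z)|$ is thus bounded below, and (9) gives $\|\mathbf Q_-(z)\mathbf w\|^2\le C$.

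Next, for every real $y$,

$$\left|\frac{1_{\{y\notin I_{k+1}\}}}{y-\lambda}-\frac1{y-z}\right|\le\frac{3r}{|y-z|^2}.$$

For $y\in I_{k+1}$, this says that $|y-z|\le3r$. Otherwise $|y-\lambda|\ge\eta$, and the left side is at most $\sqrt2\,\eta/|y-z|^2$. Comparing (13) with (8), we obtain

$$|h(\lambda)+1/Q_{ii}(z)|\le\eta+3r\|\mathbf Q_-(z)\mathbf w\|^2\le Cr.$$

Hence $|g_ih(\lambda)+1|\le Cr$. We choose $r$ so small that this forces $g_i^2h(\lambda)^2\ge\theta$.

*Step 3: Bessel's inequality.* By (13), we now have $\theta a^2\le g_i^2\,(\mathbf w^{\mathsf T}\mathbf P_{k+1}^{N\setminus i}\mathbf b)^2$. Sum this over an orthonormal eigenbasis of the range of $\mathbf P_k^N$. The left side becomes $\theta[\mathbf P_k^N]_{ii}$. Bessel's inequality for the vector $(0,\mathbf P_{k+1}^{N\setminus i}\mathbf w)$ bounds the right side and proves (12).

*Step 4: iteration.* Let

$$\delta_k=\max_{|N|=n-k}\ \max_{i\in N}\ \frac{\mathbb E[\mathbf P_k^N]_{ii}}{g_i'}\le C.$$

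The vector $\mathbf w$ has independent centered entries and is independent of $\mathbf W^{N\setminus i}$. By (11), the right side of (12) therefore has expectation

$$g_i^2\sum_{j\in N\setminus i}\sigma_{ij}^2\,\mathbb E[\mathbf P_{k+1}^{N\setminus i}]_{jj}\le\theta^2g_i'\,\delta_{k+1}.$$

Outside the event of Lemma 2(i), we use $[\mathbf P_k^N]_{ii}\le1$. Each $N$ is treated separately, so no union bound over $N$ is needed. We get

$$\delta_k\le\theta\,\delta_{k+1}+Cn^{-3}.$$

Since $k_*$ is of order $(\log n)^2$, it follows that $\delta_0\le C\theta^{k_*}+Cn^{-3}=\mathcal O(n^{-3})$. The expected number of eigenvalues of $\mathbf W$ in $I_0$ is at most $\delta_0\sum_ig_i'=\mathcal O(n^{-2})$. The Borel–Cantelli lemma concludes. ∎

### 3.6. Proof of Theorems 2 and 3

The next lemma will ensure that the projection $\mathbf T$ creates no isolated eigenvalue of its own. Let $\mu_2=\int t^2\mu(dt)$.

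**Lemma 4.** *Let $x\in\mathbb R\setminus\mathcal S$ and $e_k=e_k(x)$. Then $x\ne0$ and $\Delta:=e_2(xe_4+\mu_2)-xe_3^2\ne0$.*

*Proof.* Use $2|g_tg_s|\le g_t^2g_s'/g_t'+g_s^2g_t'/g_s'$, the symmetry of $\mathcal V$, and (7):

$$\Big|\int g\,\mathcal Vg\,d\mu\Big|\le\int\frac{g^2\,\mathcal Vg'}{g'}\,d\mu<1.$$

Integrating (1) then gives $xe_2=-1-\int g\,\mathcal Vg\,d\mu<0$. In particular $x\ne0$.

With $\omega=x-e_2$, equation (1) reads $g_t(\omega+e_1/t)=-1$. Integrating it against $1$, $t$ and $t^2$ gives

$$\omega e_2=-1-e_1^2,\qquad\omega e_3=-m_\mu-e_1e_2,\qquad\omega e_4=-\mu_2-e_1e_3.$$

Substitution yields $\omega\Delta=m_\mu xe_3-\mu_2e_2^2$. It thus suffices to show that $e_3$ has the sign of $e_2$.

The first relation gives $\omega e_2<0$. If $\omega e_1\ge0$, then $\omega g_t=-\omega^2/(\omega^2+\omega e_1/t)<0$ for all $t$, whence $\omega e_1<0$, a contradiction. So $\omega e_1<0$ and $e_1e_2>0$. The second relation now gives $\omega e_3<0$, as required. ∎

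Fix a realization on which (4) holds, $\|\mathbf W\|$ is bounded, and the following countably many conclusions hold: Lemma 3 on a countable cover of $\mathbb R\setminus\mathcal S$, and Lemma 2(ii) at all $z$ with rational coordinates, for $\bar{\mathbf q}$ and the columns of $\bar{\mathbf J}$. The rest of the proof is deterministic.

Let $x\in\mathbb R\setminus\mathcal S$. For large $n$, the resolvent of $\mathbf W$ is analytic and uniformly bounded on a disc around $x$. By Vitali's theorem, the limits in Lemma 2(ii) extend to $x$, together with their derivatives. Writing $\mathbf Q=(\mathbf W-x\mathbf I)^{-1}$ and using (2),

$$\bar{\mathbf J}^{\mathsf T}\mathbf Q\bar{\mathbf J}\to e_2\mathcal D(\mathbf c),\quad\bar{\mathbf J}^{\mathsf T}\mathbf Q\bar{\mathbf q}\to e_3\mathbf c,\quad\bar{\mathbf q}^{\mathsf T}\mathbf Q\bar{\mathbf q}\to e_4,\quad\bar{\mathbf J}^{\mathsf T}\mathbf Q^2\bar{\mathbf J}\to e_2'\mathcal D(\mathbf c).\tag{14}$$

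Choose $\mathbf R\in\mathbb R^{K\times\kappa_x}$ whose columns span $\ker\mathbf G_x$, with $\mathbf R^{\mathsf T}\mathcal D(\mathbf c)^{-1}\mathbf R=\mathbf I$. Our approximate eigenvectors are the columns of

$$\mathbf Z_x=\frac1{\sqrt{e_2'}}\,\mathbf Q\,\bar{\mathbf J}\,\mathcal D(\mathbf c)^{-1}\mathbf R.$$

Its range is understood to be $\{0\}$ when $\kappa_x=0$. By (14),

$$\mathbf Z_x^{\mathsf T}\mathbf Z_x\to\mathbf I,\qquad\bar{\mathbf J}^{\mathsf T}\mathbf Z_x\to\frac{e_2}{\sqrt{e_2'}}\,\mathbf R.\tag{15}$$

**Lemma 5.** *(i) $\|(m_\mu^2\mathbf L-x\mathbf I)\mathbf Z_x\|\to0$.*

*(ii) If unit vectors $\mathbf u$ satisfy $\|(m_\mu^2\mathbf L-x\mathbf I)\mathbf u\|\to0$ along a subsequence, then their distance to the range of $\mathbf Z_x$ tends to zero along it.*

*Proof.* By (4), we may replace $m_\mu^2\mathbf L$ by $\mathbf T\mathbf H\mathbf T^{\mathsf T}$.

(i) Let $\mathbf G_x\mathbf r=0$, $\mathbf y=\mathcal D(\mathbf c)^{-1}\mathbf r$ and $\mathbf u=\mathbf Q\bar{\mathbf J}\mathbf y$. Since $\mathbf 1_K^{\mathsf T}\boldsymbol\Gamma=0$, we have $\mathbf c^{\mathsf T}\mathbf y=\mathbf 1_K^{\mathsf T}\mathbf r=0$, and so $\boldsymbol\Gamma\mathbf y=\mathbf r$. By (14), $\bar{\mathbf 1}^{\mathsf T}\mathbf u\to0$ and $\bar{\mathbf q}^{\mathsf T}\mathbf u\to0$. Both $\mathbf T\mathbf u$ and $\mathbf T^{\mathsf T}\mathbf u$ thus equal $\mathbf u+o(1)$, and

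$$(\mathbf T\mathbf H\mathbf T^{\mathsf T}-x\mathbf I)\mathbf u=\mathbf T(\mathbf H-x\mathbf I)\mathbf u+o(1)=\mathbf T\bar{\mathbf J}(\mathbf y+e_2\mathbf M\mathbf r)+o(1).$$

Now $\boldsymbol\Gamma(\mathbf y+e_2\mathbf M\mathbf r)=\mathbf G_x\mathbf r=0$. So $\mathbf y+e_2\mathbf M\mathbf r$ is a multiple of $\mathbf 1_K$, which $\mathbf T\bar{\mathbf J}$ annihilates.

(ii) Since $\mathbf q^{\mathsf T}\mathbf T=0$ and $x\ne0$, we have $\bar{\mathbf q}^{\mathsf T}\mathbf u\to0$. Write $\mathbf v=\mathbf T^{\mathsf T}\mathbf u=\mathbf u-\beta\bar{\mathbf q}$ and $\mathbf T\mathbf H\mathbf v=\mathbf H\mathbf v-\alpha\bar{\mathbf 1}$, where $\alpha,\beta$ are bounded scalars. The hypothesis $\mathbf T\mathbf H\mathbf v=x\mathbf u+o(1)$ becomes

$$\mathbf v=\mathbf Q(\bar{\mathbf J}\mathbf y+x\beta\bar{\mathbf q})+o(1),\qquad\mathbf y:=\alpha\mathbf 1_K-\mathbf M\bar{\mathbf J}^{\mathsf T}\mathbf v.$$

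We know that $\bar{\mathbf 1}^{\mathsf T}\mathbf v=0$ and $\bar{\mathbf q}^{\mathsf T}\mathbf v=-\beta\mu_2+o(1)$. By (14), these two relations read

$$\begin{bmatrix}e_2&xe_3\\e_3&xe_4+\mu_2\end{bmatrix}\begin{bmatrix}\mathbf c^{\mathsf T}\mathbf y\\\beta\end{bmatrix}\to0.$$

By Lemma 4, $\mathbf c^{\mathsf T}\mathbf y\to0$ and $\beta\to0$. Put $\mathbf r=\mathcal D(\mathbf c)\mathbf y$. Then

$$\mathbf u=\mathbf Q\bar{\mathbf J}\mathcal D(\mathbf c)^{-1}\mathbf r+o(1),\qquad\bar{\mathbf J}^{\mathsf T}\mathbf v=e_2\mathbf r+o(1),\qquad\boldsymbol\Gamma\mathbf y=\mathbf r+o(1).$$

Applying $\boldsymbol\Gamma$ to the definition of $\mathbf y$ gives $\mathbf G_x\mathbf r\to0$. Since $\mathbf G_x$ is fixed, the distance from $\mathbf r$ to its kernel tends to zero. ∎

*Proof of Theorem 2.* As $e_2'>0$, the points $x$ with $\kappa_x>0$ are isolated. Take $\epsilon$ so small that $I=[\rho-\epsilon,\rho+\epsilon]$ avoids $\mathcal S$ and $\kappa_x=0$ on $I\setminus\{\rho\}$. Let $\boldsymbol\Pi$ be the spectral projector of $m_\mu^2\mathbf L$ on $I$, and let $\mathbf P$ be the orthogonal projector on the range of $\mathbf Z_\rho$.

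By Lemma 5(ii), the eigenvalues in $I$ cannot accumulate at any $x\ne\rho$, so they converge to $\rho$. Lemma 5(ii) at $\rho$ then gives $\|(\mathbf I-\mathbf P)\boldsymbol\Pi\|\to0$. Conversely, by Lemma 5(i) and (15),

$$\|(\mathbf I-\boldsymbol\Pi)\mathbf P\|\le\epsilon^{-1}\|(m_\mu^2\mathbf L-\rho\mathbf I)\mathbf P\|\to0.$$

Hence $\|\boldsymbol\Pi-\mathbf P\|\to0$, and $\boldsymbol\Pi$ has rank $\kappa_\rho$ for all large $n$. ∎

*Proof of Theorem 3.* By the above and (15), $\|\boldsymbol\Pi_\rho-\mathbf Z_\rho\mathbf Z_\rho^{\mathsf T}\|\to0$ and

$$\frac1n\mathbf J^{\mathsf T}\boldsymbol\Pi_\rho\mathbf J\to\frac{\mathbf R\mathbf R^{\mathsf T}}{\ell^2e_2'(\rho)}.$$

The matrix $\boldsymbol\Upsilon_\rho$ does not depend on the choice of bases, so take $\mathbf V_r=\mathbf R$ and $\mathbf V_l=\mathbf M\mathbf R/\ell$. Then $\boldsymbol\Gamma\mathbf V_l=\mathbf R$ and $\mathbf M\boldsymbol\Gamma\mathbf V_l=\ell\mathbf V_l$, so the columns of $\mathbf V_l$ do form a basis of left eigenvectors. Since $\mathbf 1_K^{\mathsf T}\mathbf R=0$, we have $\mathbf R=\boldsymbol\Gamma\mathcal D(\mathbf c)^{-1}\mathbf R$, and therefore

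$$\mathbf V_l^{\mathsf T}\mathbf V_r=\mathbf R^{\mathsf T}\mathcal D(\mathbf c)^{-1}\mathbf R=\mathbf I,\qquad\boldsymbol\Upsilon_\rho\boldsymbol\Gamma=\mathbf R\mathbf V_l^{\mathsf T}\boldsymbol\Gamma=\mathbf R\mathbf R^{\mathsf T}.$$

This proves the theorem. The identity $\mathbf V_l^{\mathsf T}\mathbf V_r=\mathbf I$ also shows that $\ell$ is semisimple, so $\kappa_\rho$ equals the algebraic multiplicity of $0$ in $\mathbf G_\rho$. ∎

## 4. CONCLUDING REMARKS

The proof treats the gaps of $\mathcal S$ and its exterior in the same way. Lemma 3 involves only $g^2$ and $g'$, which are positive in both regions, whatever the sign of $g$. Its contraction factor comes from differentiating the limiting equation, so no information on the edges of $\mathcal S$ is required.

The argument also identifies the isolated eigenspace itself, up to a vanishing error, as the range of $\mathbf Z_\rho$. We have not addressed the asymptotic Gaussianity of the eigenvector entries, which [2] conjectures in order to deduce a clustering rate. The explicit form of $\mathbf Z_\rho$ is a natural starting point for that question.
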